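# Cycles in Finite Recursive Bayesian Networks: The Finest Factorisation and a Sharp Bound on the Product Formula

Claude

*Autonomous unpublished manuscript*

A causal relation can be brought about by one of the things it governs. Heavy water consumption ($C$) may lead a council to adopt a tariff ($T$), and the tariff may consist in metering ($M$) having an effect on consumption. Then $C$ is a cause of $T$, while $C$ also lies inside a value of $T$. Neither level of this description contains a cycle, but the two levels together do.

Recursive Bayesian networks, whose variables may take networks as values, were introduced in [Gabbay & Williamson, 2005] to model nested causal relations. The main result there, Proposition 5, states that a product formula determines a joint distribution over the consistent acyclic assignments of a finite network. We shall call this the *product theorem* (Section 1). It is silent on assignments like the one above. It also needs correction: the numbers it supplies can sum to more than 1, even in a consistent network with two-valued variables (Section 2).

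This paper replaces the product theorem by a result about all assignments of a finite network with given conditional probability tables. Each assignment divides the variables into *blocks*, which can be found in polynomial time (Section 3). Any choice of tables for the blocks determines a unique joint distribution under a block Markov condition (Section 4). No finer division will do: if a way of grouping the variables splits even one block at one assignment, its product formula has total at least 2 for some tables (Section 5).

In Section 6 we derive block tables from the network's own tables. Call a network variable *shifting* if its values do not all have the same nodes. The resulting distribution agrees with the old formula at every acyclic assignment that has at most one shifting variable in each block. If there are $k$ shifting variables in all, it is within a factor $k!$ of the old formula at every acyclic assignment. When variables may have any finite number of values, no probability function can guarantee a smaller factor.

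Section 7 compares these results with earlier treatments of cycles, and Section 8 carries them over to finite contingent Bayesian networks.

## 1 Recursive Bayesian Networks

Let $V$ be a finite set of variables, each with a finite number of values, at least two. An *assignment* $v$ gives a value to every variable, and $v_K$ is its restriction to $K\subseteq V$. A *partial assignment* gives values to some of the variables. By a *value of* $K$ we mean an assignment to the members of $K$.

Some variables are *network variables*. Each value $a$ of a network variable $A$ comes with a directed graph $G_a$ on a possibly empty subset of $V\setminus\{A\}$. Gabbay and Williamson also admit network variables with a single value, such as the one standing for the top-level network. We omit these constants from $V$ and pool their graphs in one fixed graph $G_0$.[^1] No graph has an arrow from a node to itself. We do not require the graphs to be acyclic or mutually consistent, or the nesting to be well-founded.

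The *flattening* $G^v$ of an assignment $v$ is the graph on $V$ containing

- the arrows of $G_0$;
- for each network variable $A$, with $a=v_A$, the arrows of $G_a$ and an arrow from $A$ to every node of $G_a$.

The assignment is *acyclic* if its flattening is. Write $Par_X^v$ for the set of parents of $X$ in $G^v$. The *context* $c_X^v$ is the restriction of $v$ to this set, so it records both which variables are parents and what their values are.

A *specification* provides a distribution $\theta_X(\cdot\,|\,c)$, which we call a table, for each variable $X$ and each of its contexts $c$. When $X$ occurs in just one of the networks selected by $v$, the table is read off that network. When it occurs in several, Gabbay and Williamson obtain the table by maximising entropy. We take the tables as given. Where their construction supplies none, any table may be used, for instance the uniform one.

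The *weight* of an assignment is

$$(1)\qquad W(v)=\prod_{X\in V}\theta_X(v_X\,|\,c_X^v).$$

According to the product theorem, there is a probability function on the assignments that equals $W(v)$ whenever $v$ is consistent and acyclic.[^2]

Consistency will matter only in our examples. An assignment is *consistent* if each pair of networks that it selects, constant ones included, meets three conditions:

1. Some acyclic graph on the union of their variables restricts to each of their graphs. Here restriction replaces a chain through omitted variables by an arrow.
2. Some Bayesian network on such a graph satisfies the probability specifications of both.
3. In each of the two graphs, closest common causes of shared variables are themselves shared.

[^1]: Omitting constants cannot create a cycle. So our statements about all acyclic assignments cover those that are acyclic in the original sense.

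[^2]: See footnote 12 of [Gabbay & Williamson, 2005]. That footnote also offers the option of dividing by the total weight of these assignments, which we discuss in Section 7.

## 2 Excess Weight

If $A$ is shifting, its value can affect a variable $X$ by *failing* to contain $X$. The flattening has no arrow to record this. Hence an acyclic flattening can conceal a circular dependence, and the weights can be too large.

PROPOSITION 1. *For all integers $k,r\ge2$ there is a recursive Bayesian network of depth 2 with $k$ shifting variables, in which every assignment is consistent and the acyclic assignments have total weight at least*
$$k!\,(1-1/r)^{k(k-1)/2}.$$
*For $k=r=2$ no variable has more than two values, and this total weight is $5/4$.*

**Proof.** For distinct $i,j\in\{1,\dots,k\}$ take simple variables $S_{ij},P_{ij},T_{ij}$ with the same $r$ values. Take network variables $A_1,\dots,A_k$, and index the values of $A_i$ by the subsets of $\{1,\dots,k\}\setminus\{i\}$. In each of the following networks all roots are uniformly distributed.

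- The top-level network has arrows $P_{ij}\to A_j$ and $T_{ij}\to A_j$, and sets $A_j=\{i:P_{ij}\ne T_{ij}\}$. It also has one isolated single-valued network variable.
- The value of that variable has arrows $S_{ij}\to P_{ij}$, and sets $P_{ij}=S_{ij}$.
- The value $J$ of $A_i$ consists of the arrows $S_{ij}\to T_{ij}$ for $j\in J$, together with their endpoints, and sets $T_{ij}=S_{ij}$.

Consider two networks selected by an assignment. The union of their graphs is acyclic, and every unshared variable is a root or a leaf of the union. So the union restricts to each graph. Make its roots uniform and give the other variables their stated functions. Since a copy of a uniform variable is uniform, both specifications are satisfied. Finally, no two shared variables have a common cause in either graph. Thus every assignment is consistent.

The tables of the flattenings are completely fixed by these networks, so entropy maximisation has nothing to choose. We have $S_{ij}$ uniform and $P_{ij}=S_{ij}$. If $j\in A_i$ then $T_{ij}=S_{ij}$, and otherwise $T_{ij}$ is a uniform root.

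A flattening has a chain from $A_i$ to $A_j$ through simple variables exactly when $j\in A_i$. It is therefore acyclic exactly when this relation on indices is acyclic. Fix a linear order of the indices, and give each $A_i$ the set of indices after $i$ as its value. We sum (1) over the simple variables.

Suppose $i$ precedes $j$. The table of $A_j$ demands $P_{ij}=T_{ij}$, which has probability 1. The table of $A_i$ demands $P_{ji}\ne T_{ji}$, which has probability $1-1/r$. Different ordered pairs involve different simple variables. So each of the $k!$ orders contributes $(1-1/r)^{k(k-1)/2}$.

When $k=r=2$ the two orders contribute $1/2$ each. The only other acyclic possibility is $A_1=A_2=\varnothing$, which demands two independent coincidences and contributes $1/4$. ■

So the weights cannot in general be probabilities. With $m$ disjoint copies of the two-valued example, their total is $(5/4)^m$. We shall see in Section 6 that the total never exceeds $k!$.

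## 3 Blocks

We first extend parents and contexts to sets. A variable $Y\notin K$ is an *input* of $K$ at $v$ if it is a parent of a member of $K$ in $G^w$, for some $w$ that agrees with $v$ outside $K$. The *context* $c_K^v$ is the restriction of $v$ to the inputs of $K$ at $v$.

For a partial assignment $u$, define a graph $H_u$ on the variables that $u$ leaves unassigned. It has an arrow $Y\to X$ whenever some assignment extending $u$ has that arrow in its flattening. Thus $H_u$ shows the dependencies that remain possible once $u$ is known.

The proofs in Sections 3–5 use only the following two properties of flattenings.

PROPOSITION 2. *The flattenings of a recursive Bayesian network satisfy:*

**Locality.** *If $v$ and $w$ agree on $Par_X^v\cup Par_X^w$, then $Par_X^v=Par_X^w$.*

**Forcing.** *Suppose an arrow of $H_u$ enters a set $C$ of unassigned variables from outside. Then there are an unassigned $Y\notin C$ and a value $y$ of $Y$ such that $Y$ is an input of $C$ at every assignment extending $u\wedge y$.*

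**Proof.** For locality, note that a network variable whose value under $v$ or $w$ contains $X$ belongs to $Par_X^v\cup Par_X^w$. It therefore has the same value under both, and contributes the same parents to $X$. The contribution of $G_0$ is fixed.

For forcing, suppose first that some unassigned network variable $A\notin C$ has a value $a$ containing a member of $C$. Then take $Y=A$ and $y=a$. Otherwise, let $Y\to X$ be an arrow of $H_u$ entering $C$. It must belong to $G_0$, to a value fixed by $u$, or to a value of a member of $C$. In each case, any extension of $u$ can be altered within $C$ so that its flattening contains this arrow. Hence any value $y$ will serve. ■

By locality, the parents of $X$ do not depend on the value of $X$. So the inputs of $\{X\}$ are the parents of $X$, and our two uses of 'context' agree.

A *source component* of a directed graph is a strongly connected component that no arrow enters from outside. Every non-empty finite graph has one.

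DEFINITION 3. A *peeling* of $v$ is a sequence $K_1,\dots,K_n$ partitioning $V$ in which each $K_j$ is a source component of $H_{u_{j-1}}$. Here $u_j$ is the restriction of $v$ to $K_1\cup\dots\cup K_j$, and $u_0$ is empty. The partial assignments $u_j$ that arise from peelings are called *stages*.

PROPOSITION 4. *(a) A source component $K$ of $H_u$ has the same context at all assignments extending $u$. It is also a source component of $H_{u'}$ for every extension $u'$ of $u$ that leaves all of $K$ unassigned.*

*(b) All peelings of an assignment consist of the same sets.*

**Proof.** (a) At any extension $v$ of $u$, each parent of a member of $K$ either lies in $K$ or is assigned by $u$. By locality, the parent sets of the members of $K$ therefore depend only on $v_K$, as $v$ ranges over these extensions. Taking the union over all values of $K$, we see that the inputs of $K$ are always the same, and are assigned by $u$. Since $u'$ excludes no value of $K$, the members of $K$ have the same incoming arrows in $H_{u'}$ as in $H_u$.

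(b) Allow peelings to start from any restriction $u$ of $v$, and argue by induction on the number of unassigned variables. Let $K_1,K_2,\dots$ and $L_1,L_2,\dots$ be two peelings from $u$, and let $L_j$ be the first set of the second that meets $K_1$. By (a), $K_1$ is still a source component after $L_1,\dots,L_{j-1}$ have been assigned. Hence $L_j=K_1$. By (a) again, moving $L_j$ to the front of the second sequence leaves a peeling. Now apply the induction hypothesis to $u\wedge v_{K_1}$. ■

We call the sets in a peeling the *blocks* of $v$. Arrows of $G^v$ between different blocks run forwards in any peeling, so every cycle of $G^v$ lies within a block.

Finding the blocks does not require a search through assignments. The arrows of $H_u$ are those arrows between unassigned variables that are contributed by $G_0$ or by a value of a network variable compatible with $u$. So at most $|V|$ computations of strongly connected components suffice.

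Three examples show how blocks behave.

- In the water example, let $G_0$ be $C\to T$, let the value $t$ have graph $M\to C$, and let $\neg t$ have the same nodes and no arrow. The only block is $\{C,T,M\}$, although under $\neg t$ the variable $M$ lies on no cycle.
- Let $A$ have two values, a chain $X_1\to\dots\to X_n$ and its reverse, and let $G_0$ have no arrows. The $X_i$ are strongly connected in the union of the flattenings, yet every block is a singleton.
- Let $G_0$ be $Y\to X$, and let $A$ switch an arrow $X\to Y$ on and off. Then $\{X,Y\}$ is a block exactly when the arrow is on.

## 4 Joint Distributions

A *grouping* $\Pi$ associates with each assignment $v$ a partition $\Pi(v)$ of $V$. The *cells* of $v$ are the pairs $(K,c_K^v)$ with $K\in\Pi(v)$. A *$\Pi$-specification* provides a distribution $\theta_K(\cdot\,|\,c)$ on the values of $K$, for each pair $(K,c)$ that is a cell of some assignment. It gives rise to the products

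$$(2)\qquad p(v)=\prod_{K\in\Pi(v)}\theta_K(v_K\,|\,c_K^v).$$

The grouping is *normal* if these sum to 1 for every $\Pi$-specification. For the grouping into singletons, (2) is just (1). For the grouping into blocks we speak of a *block specification*, and impose the following condition on a probability function $p$.

**Block Markov Condition (BMC)** If $u$ is a stage, $K$ is a source component of $H_u$, and $c$ is the context that $u$ fixes for $K$, then $p(u\wedge x)=\theta_K(x\,|\,c)\,p(u)$ for each value $x$ of $K$.

In words, a block depends on what has already been settled only through its context. For a singleton this context consists of the values of its direct causes and direct superiors, as with the causal and recursive Markov conditions of Gabbay and Williamson. In an ordinary Bayesian network the stages are the assignments to ancestral sets, and BMC is the causal Markov condition with the given tables.

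PROPOSITION 5. *For every finite recursive Bayesian network and every block specification, exactly one probability function on the set of all assignments satisfies BMC. It is given by (2). In particular, the grouping into blocks is normal.*

**Proof.** Applying BMC along a peeling of $v$ yields (2), so there is at most one such function.

Conversely, define $p$ by (2). Let $u$ be a stage reached through $K_1,\dots,K_j$, with contexts $c_1,\dots,c_j$. We claim that

$$(3)\qquad \sum_{v\text{ extending }u}p(v)=\prod_{i=1}^{j}\theta_{K_i}(u_{K_i}\,|\,c_i).$$

Use induction on the number of unassigned variables. If there are none, (3) holds by Proposition 4(b). Otherwise take a source component $K$ of $H_u$. By Proposition 4(a) it has a fixed context $c$. Each $u\wedge x$, for $x$ a value of $K$, is a stage reached through $K_1,\dots,K_j,K$. Apply the induction hypothesis to these stages and use $\sum_x\theta_K(x\,|\,c)=1$. This proves (3).

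For the empty stage, (3) says that $p$ sums to 1. Comparing (3) for $u$ and for $u\wedge x$ gives BMC. ■

Equation (3) also shows that the probability of a stage is unaffected by the tables of later blocks. One can sample from $p$ by repeatedly choosing a source component and drawing its value from its table.

## 5 Optimality

Putting all variables in one group always gives a normal grouping, but it discards the structure of the network. We want the groups to be as small as possible. Since a grouping may vary arbitrarily from one assignment to another, it is not obvious that there is a best choice.

An *input cycle* at $w$ is a cyclic sequence of at least two pairwise disjoint sets, each of which contains an input at $w$ of the next. The following result shows that a block cannot be divided in a stable and orderly way.

PROPOSITION 6. *Let $K$ be a block of $v$, and let $\Omega$ be the set of assignments agreeing with $v$ outside $K$. Suppose each $w\in\Omega$ is given a partition $\Delta(w)$ of $K$ such that*

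*(i) if $L\in\Delta(w)$ and $w'$ agrees with $w$ outside $L$, then $L\in\Delta(w')$;*

*(ii) no members of $\Delta(w)$ form an input cycle at $w$.*

*Then $\Delta(w)=\{K\}$ for all $w\in\Omega$.*

**Proof.** Let $u$ be a stage of $v$ at which $K$ is a source component. All members of $\Omega$ extend $u$. Call two variables of $K$ equivalent if they lie in the same part of $\Delta(w)$ for every $w\in\Omega$. Suppose there is more than one equivalence class.

Since $K$ is strongly connected in $H_u$, an arrow enters each class $C$. Forcing provides a variable $Y_C\notin C$ and a value $y_C$. There is an arrow of $H_u$ from $Y_C$ into $C$, and no arrow enters $K$, so $Y_C\in K$.

The map sending $C$ to the class of $Y_C$ has no fixed point, so it has a cycle of length $m\ge2$. Thus there are distinct classes $C_1,\dots,C_m$ with $Y_{C_i}\in C_{i-1}$, indices being read modulo $m$. In particular the variables $Y_{C_i}$ are distinct.

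Take any $w\in\Omega$, and form $w'\in\Omega$ by resetting each $Y_{C_i}$ to $y_{C_i}$. Let $L_i$ be the part of $\Delta(w')$ containing $C_i$. The variable $Y_{C_i}\in L_{i-1}$ is an input of $C_i$ at $w'$. So it is an input of $L_i$ at $w'$, unless $L_{i-1}=L_i$. If the $L_i$ were not all equal, some of them would form an input cycle. By (ii), they are therefore a single part $L$.

This part contains every variable that was reset. By (i), it belongs to $\Delta(w)$ as well. Hence $C_1$ and $C_2$ lie in one part of $\Delta(w)$ for every $w\in\Omega$, which contradicts their being distinct classes. ■

The partition into singletons always satisfies (i), and its input cycles are the cycles of the flattening within $K$. So Proposition 6 has the following consequence.

$(*)$ If a block $K$ of $v$ has more than one member, then some assignment agreeing with $v$ outside $K$ has a cycle within $K$.

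PROPOSITION 7. *Let $\Pi$ be any grouping of a finite recursive Bayesian network. If some block of some assignment $v$ is not contained in a member of $\Pi(v)$, then for some $\Pi$-specification the products (2) sum to at least 2. Hence the grouping into blocks is the unique finest normal grouping.*

**Proof.** Suppose the sum is less than 2 for every $\Pi$-specification. We first claim that any two distinct assignments $w,w'$ share a cell $(L,c)$ with $w_L\ne w'_L$. If not, we could concentrate the table of each cell of $w$ on the value given by $w$, and do the same for $w'$, without conflict. Both products would then be 1.

Now let $L\in\Pi(w)$, and let $w'\ne w$ agree with $w$ outside $L$. The only member of $\Pi(w)$ on which they differ is $L$. By the claim, $L\in\Pi(w')$.

Next suppose that $L_1,\dots,L_m\in\Pi(w)$ form an input cycle, with $Y_i\in L_i$ an input of $L_{i+1}$. Let $w'$ differ from $w$ at exactly $Y_1,\dots,Y_m$. The members of $\Pi(w)$ on which they differ are the $L_i$. But the context of $L_i$ at $w$ records the value that $w$ gives to $Y_{i-1}$, so it is not the context of $L_i$ at $w'$. This contradicts the claim, and so $\Pi(w)$ has no input cycle.

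Let $K$ be a block of $v$. For $w$ agreeing with $v$ outside $K$, let $\Delta(w)$ consist of the non-empty sets $L\cap K$ with $L\in\Pi(w)$. Condition (i) of Proposition 6 holds by the second paragraph. Condition (ii) holds by the third, since an input of $L\cap K$ that lies in $K$ is also an input of $L$. Hence $\Delta(v)=\{K\}$, and $K$ lies within a member of $\Pi(v)$.

The last assertion follows because the grouping into blocks is itself normal, by Proposition 5. ■

In the water example, for instance, one might try to group each assignment by the strongly connected components of its own flattening. This splits the block $\{C,T,M\}$ under $\neg t$, so it is not normal.

We can also say exactly when (1) can be used unchanged on all assignments.

PROPOSITION 8. *For a finite recursive Bayesian network the following are equivalent: (a) every assignment is acyclic; (b) every block is a singleton; (c) the weights of all assignments sum to 1 for every specification.*

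**Proof.** By $(*)$, (a) implies (b). By Proposition 5, (b) implies (c). If (c) holds, then the grouping into singletons is normal, and Proposition 7 gives (b). Finally (b) implies (a), because every cycle lies within a block. ■

## 6 Recovering the Weights

It remains to obtain block tables from the specification of Section 1. Let $(K,c)$ be a cell of $v$ in the grouping into blocks. For a value $x$ of $K$, let $v[x]$ be the result of resetting $K$ to $x$, and put

$$W_K(x\,|\,c)=\prod_{X\in K}\theta_X\bigl(x_X\,|\,c_X^{v[x]}\bigr).$$

Call $x$ *acyclic* if the subgraph of $G^{v[x]}$ induced on $K$ is acyclic. By locality, both definitions depend on $v$ only through $c$. Let $S(K,c)$ be the sum of $W_K(x\,|\,c)$ over the acyclic values $x$, and let $s(K)$ be the number of shifting variables in $K$.

PROPOSITION 9. $S(K,c)\le s(K)!$.

**Proof.** Write $F_x$ for the subgraph of $G^{v[x]}$ induced on $K$. Let $\pi$ be a linear order of the shifting variables in $K$. Say that $x$ *fits* $\pi$ if $F_x$ is acyclic and has no chain from a shifting variable to a $\pi$-earlier one. Every acyclic value fits some order. So it suffices to show that the values fitting a given $\pi$ have total weight at most 1.

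Let $x\ne x'$ both fit $\pi$. We show that some variable on which they disagree has the same context at $v[x]$ and $v[x']$.

Let $N$ be the set of shifting variables on which they disagree. Call a member of $K$ *clear* if it has no proper ancestor in $N$, either in $F_x$ or in $F_{x'}$. There is a clear variable on which $x$ and $x'$ disagree. Indeed, if $N$ is empty then all members of $K$ are clear, and otherwise the $\pi$-first member of $N$ is clear. Among the clear variables on which they disagree, choose $X$ earliest in a topological order of $F_x$.

If a variable on which $x$ and $x'$ disagree were a parent of $X$ in both graphs, it would be clear and earlier than $X$. So there is no such variable.

Now suppose that $x$ and $x'$ disagree on a network variable $A$, and that one of these two values contains $X$. Since $X$ is clear, $A$ is not shifting. So both values contain $X$, and $A$ is a parent of $X$ in both graphs, which we have just excluded. It follows that $X$ has the same parents at $v[x]$ and $v[x']$. These parents have the same values, so the two contexts of $X$ coincide.

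For each $X\in K$ and each context $d$ of $X$, draw a value $\xi_{X,d}$ from $\theta_X(\cdot\,|\,d)$, all draws being independent. Let $E_x$ be the event that $\xi_{X,d}=x_X$ for every $X\in K$, where $d=c_X^{v[x]}$. Its probability is $W_K(x\,|\,c)$. By what we have shown, distinct values fitting $\pi$ require different outcomes of some one draw. Their events are therefore disjoint, and their weights sum to at most 1. ■

Define the *standard table* of the cell $(K,c)$ as follows, writing $S=S(K,c)$.

- Each acyclic value $x$ receives probability $W_K(x\,|\,c)/\max(1,S)$.
- The remaining probability, $\max(0,1-S)$, is divided equally among the other values.

If $K$ is a singleton, then $S=1$ and this is the original table. If $K$ is larger, then by $(*)$ there is a cyclic value to receive any remainder. So the standard table is always a distribution. It scales down the acyclic weights only as far as it must, and subject to those probabilities it has maximum entropy.

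PROPOSITION 10. *Let a finite recursive Bayesian network with $k$ shifting variables be given, together with a specification.*

*(a) Exactly one probability function $p$ on all assignments satisfies BMC for the standard tables. For every acyclic assignment $v$,*
$$\frac{W(v)}{\prod_K s(K)!}\;\le\;p(v)\;\le\;W(v),$$
*where $K$ ranges over the blocks of $v$. In particular $p(v)\ge W(v)/k!$, and $p(v)=W(v)$ if no block of $v$ contains two shifting variables.*

*(b) The acyclic assignments have total weight at most $k!$.*

*(c) If variables may have any finite number of values, the constant $k!$ is best possible. For each $k\ge2$ and $\gamma>1/k!$ there is a network with $k$ shifting variables, all of whose assignments are consistent, such that no probability function is at least $\gamma W(v)$ at every acyclic $v$.*

**Proof.** Existence and uniqueness come from Proposition 5. If $v$ is acyclic then so is its value on each block, and hence
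$$p(v)=\frac{W(v)}{\prod_K\max\bigl(1,S(K,c_K^v)\bigr)}.$$
Proposition 9 and the inequality $\prod_K s(K)!\le k!$ give the rest of (a). Summing $W(v)\le k!\,p(v)$ gives (b). For (c), take $r$ in Proposition 1 so large that the total weight of the acyclic assignments exceeds $1/\gamma$. ■

Thus the weights in the product theorem are indeed probabilities whenever no block contains two shifting variables. In that case Proposition 10 extends them to the cyclic assignments without changing them. Proposition 1 shows that two shifting variables can already make this impossible.

The equal division among cyclic values is a convention, suited to a modeller who knows nothing more about the feedback. Someone who knows the equilibrium distribution of a block can use that as its table. Propositions 5 and 7 do not depend on the choice.

## 7 Related Work

*Recursive Bayesian networks* were applied to mechanisms in [Casini *et al.*, 2011]. Cycles in mechanisms are treated in [Clarke *et al.*, 2014], by combining equilibrium and time-indexed models. The problem addressed here is that a cycle in a flattening can be created or destroyed by the values of the variables on it.

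*Strongly connected components* are a familiar tool for a fixed cyclic graph: see [Spirtes, 1995], [Forré & Mooij, 2017] and [Bongers *et al.*, 2021]. There are two direct ways to apply that tool to a recursive network. Taking the components of each flattening can fail to give a probability function (Section 5). Taking the components of the union of all flattenings can give arbitrarily large groups where singletons suffice (Section 3). Proposition 7 identifies the finest grouping that works. The idea of recomputing components after some variables have been evaluated is not new. It occurs in weakly stratified logic programs [Przymusinska & Przymusinski, 1990] and in argumentation semantics [Baroni *et al.*, 2005]. What we add is that normalisation forces this decomposition.

*Global normalisation* divides a product by its total. It is used for cyclic models in [Schmidt & Murphy, 2009] and [Ferradini *et al.*, 2025], and it is the option Gabbay and Williamson offer for confining probability to the consistent acyclic assignments. It yields a probability function whenever the total is positive, but that function can be hard to evaluate.

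To see this, take an undirected graph on $n$ vertices, with a parentless network variable $A_i$ for each vertex. Let one value of $A_i$ be empty, and let the other consist of arrows $X_{ij}\to X_{ji}$ for the neighbours $j$ of $i$. With uniform tables, the total weight of the consistent acyclic assignments is $2^{-n}$ times the number of independent sets. This is #P-hard to compute [Valiant, 1979]. Normalising also changes the specified distribution of each $A_i$ that has a neighbour. By contrast, the blocks of this network have at most two members. So the distribution of Proposition 10 can be evaluated and sampled in polynomial time, and it leaves each $A_i$ uniform.

*Constraint and limit semantics* for a fixed cyclic Bayesian network are studied in [Baier *et al.*, 2023]. They complement our results: where they deliver a distribution for a block in a given context, it can serve as that block's table.

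*Processes without a causal order* connect normalisation with uniqueness of fixed points [Baumeler & Wolf, 2016] and with pairwise exclusivity [Dourdent *et al.*, 2026]. The first step in the proof of Proposition 7 and the last step in that of Proposition 9 are instances of this idea. The latter uses the response variables of [Balke & Pearl, 1994].

This literature also shows that Proposition 7 does not follow from locality alone. The following example adapts a process found by Araújo and Feix and studied by Baumeler and Wolf. Take binary variables $X_0,X_1,X_2$, with indices modulo 3. Give $X_i$ both other variables as parents when $(X_{i+1},X_{i+2})=(0,1)$, and no parents otherwise. Locality holds, and there is a single block. Yet the grouping into singletons is normal. For the three conditions are mutually exclusive, and under each of them the one exceptional table disappears when we sum over its variable. Forcing is what rules out such behaviour in recursive networks.

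## 8 Contingent Bayesian Networks

In a *contingent Bayesian network* [Milch *et al.*, 2005], each variable $X$ has a decision tree that tests other variables and has a distribution for $X$ at each leaf. Let $Par_X^v$ be the set of variables tested on the branch that $v$ follows, and let $G^v$ be the resulting graph. Contexts then correspond to leaves, and the definitions of weights, blocks and standard tables apply as before.

Milch *et al.* show that such a network defines a unique distribution under structural conditions. For finite networks these amount to every $G^v$ being acyclic. They also treat infinite networks, which we do not. In the finite case, cycles can now be admitted.

PROPOSITION 11. *Propositions 4–8 hold for every contingent Bayesian network with finitely many variables, each with finitely many values, at least two. Moreover, the distribution determined by the standard tables equals $W(v)$ at every acyclic assignment $v$.*

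**Proof.** For the first statement it suffices to check the two properties in Proposition 2. Assignments that agree on the variables tested along one's branch follow the same branch, so locality holds.

For forcing, suppose that at some $w_0$ extending $u$ the tree of $X\in C$ tests an unassigned variable outside $C$. Let $Y$ be the first such variable on that branch. Take any extension of $u$, and reset $C$ to its value under $w_0$. The tree then reaches the same test of $Y$. So $Y$ is an input of $C$ at every extension of $u$.

For the second statement, let $x\ne x'$ be acyclic values of a block in a given context. Take the first variable on which they disagree, in a topological order for $x$. Its parents under $x$ have the same values under $x'$, so it has the same context under both. The last paragraph of the proof of Proposition 9 now gives $S(K,c)\le1$. Hence the standard tables leave all acyclic weights unchanged. ■

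## 9 Conclusion

Cycles need not prevent a finite recursive Bayesian network from determining a joint distribution. Given tables for its blocks, the block Markov condition determines one over all assignments, and blocks are the finest groups for which a product formula is always normalised. With the standard tables, this distribution preserves the original acyclic weights up to the factor $k!$, where $k$ counts the shifting variables.

Two questions remain. The examples that approach $k!$ use variables with many values, and we have not determined the best constant for two-valued variables. Also, like the product theorem, our results start from the tables of the flattenings. They do not assert that the joint distribution reproduces every local network when variables are repeated.

## BIBLIOGRAPHY

[Baier *et al.*, 2023] C. Baier, C. Dubslaff, H. Hermanns & N. Käfer. On the foundations of cycles in Bayesian networks. arXiv:2301.08608, 2023.

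[Balke & Pearl, 1994] A. Balke & J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. In *Proceedings of the 10th Conference on Uncertainty in Artificial Intelligence*, pp. 46–54, 1994.

[Baroni *et al.*, 2005] P. Baroni, M. Giacomin & G. Guida. SCC-recursiveness: a general schema for argumentation semantics. *Artificial Intelligence*, **168**, 162–210, 2005.

[Baumeler & Wolf, 2016] Ä. Baumeler & S. Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics*, **18**, 013036, 2016; and Device-independent test of causal order and relations to fixed-points, *ibid.*, 035014.

[Bongers *et al.*, 2021] S. Bongers, P. Forré, J. Peters & J.M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, **49**, 2885–2915, 2021.

[Casini *et al.*, 2011] L. Casini, P. McKay Illari, F. Russo & J. Williamson. Models for prediction, explanation and control: recursive Bayesian networks. *Theoria*, **26**, 5–33, 2011.

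[Clarke *et al.*, 2014] B. Clarke, B. Leuridan & J. Williamson. Modelling mechanisms with causal cycles. *Synthese*, **191**, 1651–1681, 2014.

[Dourdent *et al.*, 2026] H. Dourdent, A. Leitherer, E.-C. Boghiu, K. Simonov, R. Kunjwal & A. Acín. What makes a causal loop consistent? arXiv:2609.39735, 2026.

[Ferradini *et al.*, 2025] C. Ferradini, V. Gitton & V. Vilasini. Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171, 2025.

[Forré & Mooij, 2017] P. Forré & J.M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

[Gabbay & Williamson, 2005] D. Gabbay & J. Williamson. Recursive causality in Bayesian networks and self-fibring networks. In *Laws and Models in Science*, pp. 171–219.

[Milch *et al.*, 2005] B. Milch, B. Marthi, D. Sontag, S. Russell, D.L. Ong & A. Kolobov. Approximate inference for infinite contingent Bayesian networks. In *Proceedings of the 10th International Workshop on Artificial Intelligence and Statistics*, pp. 238–245, 2005.

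[Przymusinska & Przymusinski, 1990] H. Przymusinska & T. Przymusinski. Weakly stratified logic programs. *Fundamenta Informaticae*, **13**, 51–65, 1990.

[Schmidt & Murphy, 2009] M. Schmidt & K. Murphy. Modeling discrete interventional data using directed cyclic graphical models. In *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2617.

[Spirtes, 1995] P. Spirtes. Directed cyclic graphical representations of feedback models. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, pp. 491–498, 1995.

[Valiant, 1979] L.G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, **8**, 410–421, 1979.
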